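# Online Conformal Prediction under Wasserstein Drift: Exact Minimax Rates and the Value of Seeing the Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaze [1] bounds non-cancelling coverage violation and efficiency regret under two measures of non-stationarity: path length for deterministic scores, and Kolmogorov variation for stochastic scores. The direct extension of path length to stochastic scores is a Wasserstein path length. We ask what can be guaranteed over $T$ rounds when the $p$-Wasserstein path length is at most $P$. For score densities bounded above and below, we find the minimax rate up to constants for every $p\in[1,\infty]$.

With one-bit coverage feedback the rate is $T(P/T)^{p/(3p+1)}$, and adaptive conformal inference attains it. Sliding-window quantiles, and all quantiles with data-independent weights, do no better even though they see every score. The scores nevertheless allow a polynomial improvement. An algorithm that uses a different window at each spatial scale attains the optimal rate $T^{2/3}P^{1/3}$ for every $p>1$. For the weakest budget, $p=1$, the minimax rate is

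$$\Theta\big(T^{2/3}P^{1/3}\log^{1/6}(eT/P)\big),$$

against $\Theta(T^{3/4}P^{1/4})$ with one bit. A single algorithm attains all the full-score rates without knowing $p$ or $P$.

## 1 Introduction

Conformal prediction turns a score function $s$ and a threshold $q$ into a prediction set $\{y:s(x,y)\le q\}$. The set contains the response exactly when the realized score is at most $q$. Raising $q$ improves coverage and enlarges the set, so the ideal threshold at miscoverage level $\alpha$ is the $(1-\alpha)$-quantile of the score.

### 1.1 Online Conformal Prediction

In the online problem the learner chooses $q_t$ before the score $r_t=s(X_t,Y_t)$ is realized, and the distribution function $F_t$ of $r_t$ changes with time. Under *one-bit feedback* the learner then sees only $z_t=\mathbf 1(r_t\le q_t)$. Under *full-score feedback* it sees $r_t$.

Adaptive conformal inference (ACI) [2] needs only the bit. Full-score methods typically take a quantile of recent or reweighted scores [1, 3, 4, 5]. Under the budget $V_T=\sum_t\|F_{t+1}-F_t\|_\infty$, Vaze [1] shows that a sliding window has the optimal rate $T^{2/3}V_T^{1/3}$. Liang, Ren and Chen [5] obtain minimax coverage guarantees, up to logarithms, without knowing $V_T$. Han, Huang and Wang [4] adapt the window to Kolmogorov drift at a single time point.

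### 1.2 Fundamental Limitations

**Two different budgets.** Model I of [1] charges a deterministic score sequence its path length $\sum_t|r_{t+1}-r_t|$. Model II charges $V_T$, which ignores how far probability mass travels: moving mass $\epsilon$ by a distance $\epsilon$ can cost as much as moving it across the whole score range. The Wasserstein distance

$$W_p(F,G)=\|F^{-1}-G^{-1}\|_{L^p(0,1)}$$

accounts for distance. For point masses its path length is exactly that of Model I. However, with bounded densities a $W_1$ budget $P$ gives only $V_T=O(\sqrt{TP})$, so the Kolmogorov guarantees become $T^{5/6}P^{1/6}$.

**The value of the score.** The experiments in [1] suggest that observing scores helps. Under the budget $V_T$ and bounded densities, it does not change the rate (take $p=\infty$ in Theorem 3). We ask whether it does under a Wasserstein budget, and whether empirical quantiles are then the right way to use the scores.

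### 1.3 Problem Formulation and Results

Put $\tau=1-\alpha$ and $A=[0,1]$.

**Assumption 1.** The scores are independent. Each $F_t$ is supported on $A$ and has a density with values in $[f_{\min},f_{\max}]$, where $0<f_{\min}<1<f_{\max}$ are known.

Let $u_t^*=F_t^{-1}(\tau)$, and let the set size $\Lambda$ be nondecreasing and $L$-Lipschitz. As in Model II of [1], coverage violation and efficiency regret are

$$Q(T)=\sum_{t=1}^T\mathbb E|F_t(q_t)-\tau|,\qquad R(T)=\sum_{t=1}^T\mathbb E|\Lambda(q_t)-\Lambda(u_t^*)|.$$

Both are governed by the tracking error $\mathrm{Err}(T)=\sum_t\mathbb E|q_t-u_t^*|$:

$$f_{\min}\mathrm{Err}(T)\le Q(T)\le f_{\max}\mathrm{Err}(T),\qquad R(T)\le L\,\mathrm{Err}(T).\tag{1}$$

The last inequality is an equality for $\Lambda(q)=Lq$. Thus every upper bound below holds simultaneously for $Q(T)$ and $R(T)/L$. Every lower bound holds for $Q(T)$, and for $R(T)/L$ with that $\Lambda$.

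For $1\le P\le T$, let $\mathcal D_p(P)$ be the class of sequences satisfying Assumption 1 and

$$\sum_{t=1}^{T-1}W_p(F_t,F_{t+1})\le P.$$

The minimax rates over $\mathcal D_p(P)$ are as follows. The full-score entry for $p=\infty$ is the result of [1].

| Budget | One-bit feedback | Full-score feedback |
|---|---|---|
| $p=\infty$ | $T^{2/3}P^{1/3}$ | $T^{2/3}P^{1/3}$ |
| $1<p<\infty$ | $T(P/T)^{p/(3p+1)}$ | $T^{2/3}P^{1/3}$ |
| $p=1$ | $T^{3/4}P^{1/4}$ | $T^{2/3}P^{1/3}\log^{1/6}(eT/P)$ |

**Relation to non-stationary stochastic optimization.** Under Assumption 1 the expected pinball loss is strongly convex, and it changes by at most $W_1(F_t,F_{t+1})$ in sup norm per round. The $O(\sqrt{TP})$ regret bound of Besbes, Gur and Zeevi [6] (see also [7]), followed by Cauchy–Schwarz, therefore gives $T^{3/4}P^{1/4}$ for $p=1$. This is the best earlier guarantee we know for $\mathcal D_1(P)$. Chen, Wang and Wang [7] showed that spatially localized changes worsen the rates for gradient feedback. Our one-bit results follow that idea and serve as the baseline. Our main contribution is the full-score column.

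**Relation to estimation under drift.** Mazzetto and Upfal [8] study density estimation under drift. Keehan, Anderson and Wiesemann [9] reweight observations under Wasserstein drift and bound the error in Wasserstein distance. Such a bound controls a single quantile only with the loss of exponent in Lemma 2(b).

**Notation and conventions.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\alpha,f_{\min},f_{\max},p$ and, where it appears, $\kappa$. We write $\Pi_I$ for projection onto an interval $I$, and $\mathbb E_t$ for expectation given the rounds before $t$. Distribution functions are defined on all of $\mathbb R$. We put $\gamma=\min\{1-f_{\min},f_{\max}-1,1/2\}$ and read $p/(3p+1)$ as $1/3$ when $p=\infty$.

**Lemma 2.** If $F$ and $G$ satisfy the density bounds, then

- (a) $\|F-G\|_p\asymp W_p(F,G)$;
- (b) $f_{\min}|F^{-1}(\tau)-G^{-1}(\tau)|\le\|F-G\|_\infty\lesssim\|F-G\|_p^{p/(p+1)}$.

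*Proof.* (a) At $x=G^{-1}(s)$ we have $|F(x)-G(x)|=|F(G^{-1}(s))-F(F^{-1}(s))|\asymp|G^{-1}(s)-F^{-1}(s)|$. Now change variables.

(b) The same identity at $s=\tau$ gives the first inequality. For the second, let $h=\|F-G\|_\infty$. Since $F-G$ is $f_{\max}$-Lipschitz, $|F-G|\ge h/2$ on an interval of length $h/f_{\max}$. ∎

**Remark 1 (An upper density bound is needed).** Let each $F_t$ be an equal mixture of the uniform law on $A$ and the uniform law on either $[\tau-1/T,\tau]$ or $[\tau,\tau+1/T]$, chosen by a fresh coin. Every Wasserstein path length is at most 1. But $F_t(\tau)$ is unpredictably $(1+\tau)/2$ or $\tau/2$, so $Q(T)\gtrsim T$.

## 2 One-Bit Feedback

### 2.1 Upper Bound

The ACI update is $q_{t+1}=\Pi_A[q_t-\eta(z_t-\tau)]$.

**Theorem 3.** Let $\epsilon=(P/T)^{p/(3p+1)}$. On $\mathcal D_p(P)$, ACI with $\eta=\epsilon^2$ has $\mathrm{Err}(T)\lesssim T\epsilon$.

*Proof.* Define a lazy comparator by $\bar u_1=u_1^*$, keeping $\bar u_t=\bar u_{t-1}$ unless $|u_t^*-\bar u_{t-1}|>\epsilon$, in which case $\bar u_t=u_t^*$. Consider a jump of size $h>\epsilon$ at time $t$, with previous reset at time $s$. By Lemma 2,

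$$h\le\epsilon^{-1/p}h^{1+1/p}\lesssim\epsilon^{-1/p}W_p(F_s,F_t).$$

Hence $\sum_t|\bar u_{t+1}-\bar u_t|\lesssim P\epsilon^{-1/p}$, where $\bar u_{T+1}=\bar u_T$.

Let $e_t=q_t-\bar u_t$ and $\Phi(e)=\sqrt{e^2+\epsilon^2}$. Then $|\Phi'|\le1$, $\Phi''\le1/\epsilon$ and $e\Phi'(e)\ge|e|-\epsilon$. Projection does not increase the distance to $\bar u_t$, so

$$\mathbb E_t\Phi(e_{t+1})\le\Phi(e_t)-\eta\Phi'(e_t)(F_t(q_t)-\tau)+\frac{\eta^2}{2\epsilon}+|\bar u_{t+1}-\bar u_t|.$$

Adding and subtracting $F_t(\bar u_t)$ gives $\Phi'(e_t)(F_t(q_t)-\tau)\ge f_{\min}(|e_t|-\epsilon)-f_{\max}\epsilon$. Summing over $t$,

$$\sum_t\mathbb E|e_t|\lesssim T\epsilon+\epsilon^{-2}(1+P\epsilon^{-1/p})\lesssim T\epsilon.$$

Since $|\bar u_t-u_t^*|\le\epsilon$, the result follows. ∎

### 2.2 Minimax Lower Bound

**Definition 4.** A full-score algorithm is *level-wise* if, for each $x\in(0,1)$ and each $t$, the event $\{q_t\le x\}$ is determined by the bits $\mathbf 1(r_s\le x)$, $s<t$, and an independent random seed.

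Any rule $q_t=\inf\{x\in A:\sum_{s<t}w_{t,s}\mathbf 1(r_s\le x)\ge\tau_t\}$, with $\inf\emptyset=1$ and data-independent $w_{t,s}\ge0$ and $\tau_t$, is level-wise. This includes the sliding window of [1] and the fixed-weight quantiles of [3]. We make no such claim for windows chosen from the data.

**Theorem 5.** Every one-bit algorithm and every level-wise algorithm satisfies

$$\sup_{\mathcal D_p(P)}\mathrm{Err}(T)\gtrsim T(P/T)^{p/(3p+1)}.$$

The proof is in Section 5.

## 3 Full-Score Feedback

### 3.1 Algorithm: Multi-Window Quantile

**Basic idea.** Add to $F_t$ a bump of height $\epsilon$ and width $w$. Detecting it takes about $1/\epsilon^2$ coverage bits, but only $w/\epsilon^2$ scores. Narrow bumps are cheap in Wasserstein distance and can recur often, yet the scores reveal them quickly. We therefore use short windows for fine features of $F_t$ and long windows for coarse ones.

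**Cells and ramps.** The level-$j$ *cells* are the intervals $[k2^{-j},(k+1)2^{-j})$, $0\le k<2^j$, with the point 1 added to the last. Write $v_j(q)$ for the level-$j$ cell containing $q$, and $v^+$ for the parent of $v$. For a level-$j$ cell $v$, let $I_v=v-2^{1-j}$ be its translate two cell widths to the left. Define

$$\phi_v(r)=2^j\int_{I_v}\mathbf 1(r\le x)\,dx,\qquad a_t(v)=\mathbb E\phi_v(r_t)=2^j\int_{I_v}F_t(x)\,dx.$$

The ramp of the level-0 cell vanishes on $A$. For $q\in v$ and $x\in I_v$,

$$2^{-j}\le q-x\le3\cdot2^{-j},\qquad\text{so}\qquad|F_t(q)-a_t(v)|\le3f_{\max}2^{-j}.\tag{2}$$

A level-$j$ *link* is a pair $(v,v')$ in which $v$ has level $j\ge1$ and $v'$ is $v^+$, $v$, or a level-$j$ neighbor of $v$. For a link, $\phi_v-\phi_{v'}$ is bounded by 1 in absolute value and vanishes outside an interval of length $4\cdot2^{-j}$. Also $\phi_v\ge\phi_{v^+}$, because $I_v$ lies to the right of $I_{v^+}$. The window estimate of $a_t(v)-a_t(v')$ is

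$$\hat a_{t,B}(v,v')=\frac1B\sum_{s=t-B}^{t-1}(\phi_v-\phi_{v'})(r_s),$$

taken to be zero when $t\le B$.

**Update.** Given a depth $J$ and windows $B_1,\dots,B_J$, set

$$\widehat F_t(q)=\sum_{j=1}^J\hat a_{t,B_j}\big(v_j(q),v_{j-1}(q)\big),$$

and play a minimizer of $|\widehat F_t(q)-\tau|$ over $A$. Ties are broken by a fixed rule.

### 3.2 Algorithm: Cascade

**Basic idea.** For $p=1$, all scales offer the adversary the same trade-off between cost and detectability. The learner must adapt to how the budget is divided among scales. It must also make the errors at different scales add in squares. We achieve this by training each scale on the residual left by the finer scales.

Fix $J$, and restart every $n=8^J$ rounds. If $J<20$, play arbitrary thresholds. Otherwise let $K=J-\lceil4\log_2J\rceil\ge1$ and $b_j=8f_{\max}2^{-j}$.

Each cell of level $j\in\{1,\dots,K\}$ owns an exponential-weights *forecaster* with scale $b=b_j$. Its experts are sequences $\omega\in[-2b,2b]^n$, with the prior $\pi_b$ constructed in Lemma 11. On its $k$-th call, it predicts the mean of $\omega_k$ under weights proportional to

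$$\pi_b(\omega)\exp\Big(-\eta_b\sum_{l<k}(y_l-\omega_l)^2\Big),\qquad\eta_b=\frac1{b(8+100b)},$$

where $y_1,y_2,\dots$ are the responses it has received.

**Update.** Round $t$ of an epoch has four stages.

1. *Pilot.* For $i=1,\dots,J$, let $\hat q^{(i)}$ be the multi-window threshold with depth $i$ and windows $J^34^i2^{-j}$, $j\le i$. Start from $\tilde q^{(0)}=1/2$. Let $\tilde q^{(i)}$ be the projection of $\hat q^{(i)}$ onto the interval of radius $C_12^{1-i}$ about $\tilde q^{(i-1)}$, where $C_1$ is fixed in Lemma 10. Put $\tilde q_t=\tilde q^{(J)}$ and $v_{j,t}=v_j(\tilde q_t)$.

2. *Coarse scales.* Put $\hat S_{K+1,t}=0$. For $j=K,\dots,1$, obtain a prediction $\hat\theta_{j,t}$ from the forecaster of $v_{j,t}$ and set
$$\hat S_{j,t}=\Pi_{[0,b_j]}\big(\hat S_{j+1,t}+\hat\theta_{j,t}\big).$$

3. *Fine scales.* Let $U_t=\{q\in A:|q-\tilde q_t|\le2^{-K-1}\}$ and $B_j=4^J2^{-j}$. Play a minimizer over $U_t$ of $|\widehat F_t(q)-\tau|$, where
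$$\widehat F_t(q)=\hat S_{1,t}+\hat a_{t,B_K}\big(v_K(q),v_{K,t}\big)+\sum_{j=K+1}^J\hat a_{t,B_j}\big(v_j(q),v_{j-1}(q)\big).$$

4. *Feedback.* Put $H_{j,t}=(\phi_{v_{K,t}}-\phi_{v_{j-1,t}})(r_t)$. For $j=1,\dots,K$, give the forecaster of $v_{j,t}$ the response $H_{j,t}-\hat S_{j+1,t}$.

### 3.3 Upper Bounds

In both theorems, $J$ is the integer with $8^J\le T/P<8^{J+1}$.

**Theorem 6.** Let $p>1$ and $\kappa\in(1/p,1)$. On $\mathcal D_p(P)$, the multi-window algorithm with $B_j=\lceil4^J2^{-\kappa j}\rceil$ satisfies

$$\mathrm{Err}(T)\lesssim T^{2/3}P^{1/3}.$$

**Theorem 7.** On $\mathcal D_1(P)$, the cascade satisfies

$$\mathrm{Err}(T)\lesssim T^{2/3}P^{1/3}\log^{1/6}(eT/P).$$

The proofs are in Sections 6 and 7. Section 8 removes the need to know $p$ and $P$.

**Remark 2 (Computation).** The multi-window algorithm runs in polynomial time and does not use the density bounds. With $\kappa=1$ it already attains $T^{2/3}P^{1/3}\log^{3/2}(eT/P)$ on $\mathcal D_1(P)$, as shown in Section 6. The cascade serves to identify the exact rate, and we do not claim an efficient implementation of it.

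### 3.4 Minimax Lower Bound

**Where the exponent $1/6$ comes from.** The adversary divides its budget among $k\asymp\log(T/P)$ scales. Each scale can hide a quantile shift of size $(P/(kT))^{1/3}$. Giving these shifts independent signs produces a total shift of size $k^{1/2}(P/(kT))^{1/3}=k^{1/6}(P/T)^{1/3}$.

**Theorem 8.** Every algorithm, even one that sees all $T$ scores in advance, satisfies

$$\sup_{\mathcal D_p(P)}\mathrm{Err}(T)\gtrsim T^{2/3}P^{1/3}\quad(1\le p\le\infty),\qquad\sup_{\mathcal D_1(P)}\mathrm{Err}(T)\gtrsim T^{2/3}P^{1/3}\log^{1/6}(eT/P).$$

The proof is in Section 9.

## 4 Conclusions

The Wasserstein path length contains the budget of Model I of [1] and, at $p=\infty$, is equivalent to the budget of Model II. For every finite $p$, scores are polynomially more informative than coverage bits, and quantiles with fixed weights lose this advantage entirely. Scale-dependent windows recover it. At $p=1$ an additional factor $\log^{1/6}(eT/P)$ is both necessary and sufficient. We leave open the dependence on the density bounds and an efficient algorithm with the exact rate at $p=1$.

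## 5 Proof of Theorem 5

**Step 1: Construction.** Let $\epsilon=c(P/T)^{p/(3p+1)}$ for a small constant $c$, and let $w=\epsilon/\gamma$. Define

$$F^\pm(x)=x\pm\epsilon\,(1-|x-\tau|/w)_+,\qquad x\in A.$$

For small $c$ these satisfy the density bounds, and wherever they differ both lie in $[\tau/2,1-\alpha/2]$. So at any threshold, the KL divergence between the two laws of the coverage bit is at most $16\epsilon^2/(\alpha\tau)$.

Split time into blocks of length $B=\lfloor\alpha\tau/(32\epsilon^2)\rfloor$. Use $F^+$ or $F^-$ on each block according to independent fair signs. By Lemma 2(a), the path length is $O((T/B)\epsilon^{1+1/p})=O(T\epsilon^{3+1/p})$, which is at most $P$ for small $c$.

**Step 2: Testing.** For a one-bit algorithm, let the transcript be its seed and the bits $z_s$. For a level-wise algorithm, let it be its seed and the bits $\mathbf 1(r_s\le\tau)$. In either case the transcript determines whether $q_t\le\tau$.

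Fix all signs except that of the block containing $t$. By the chain rule, the two laws of the transcript have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Therefore, with probability at least $1/4$, either the sign is $+$ and $q_t>\tau$, or the sign is $-$ and $q_t\le\tau$. In both cases $|F_t(q_t)-\tau|\ge\epsilon$. The average of $Q(T)$ over the signs is thus at least $T\epsilon/4$, and (1) completes the proof. ∎

## 6 Proof of Theorem 6

### Step 1: Error at one scale

**Lemma 9.** Let $\mathcal L$ be a deterministic nonempty set of level-$j$ links, and let $t>B$. Then

$$\max_{(v,v')\in\mathcal L}\big|\hat a_{t,B}(v,v')-a_t(v)+a_t(v')\big|\le\beta_t+\zeta_t.$$

Here $\beta_t$ is deterministic, does not depend on $\mathcal L$, and satisfies $\sum_{t>B}\beta_t\lesssim2^{j/p}B\sum_sW_p(F_s,F_{s+1})$. For $x>0$ and $\ell=\log(2|\mathcal L|)$,

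$$\mathbb P\Big(\zeta_t>C\big(\sqrt{2^{-j}x/B}+x/B\big)\Big)\le2|\mathcal L|e^{-x},\qquad\mathbb E\zeta_t\lesssim\sqrt{2^{-j}\ell/B}+\ell/B.$$

*Proof.* Hölder's inequality gives $|a_t(v)-a_s(v)|\le2^{j/p}\|F_t-F_s\|_p$, and the same bound holds for $v'$. So the bias is at most

$$\beta_t=2^{1+j/p}\sum_{s=t-B}^{t-1}\|F_{s+1}-F_s\|_p.$$

Each $s$ occurs for at most $B$ values of $t$, and Lemma 2(a) gives the bound on the sum.

Let $\zeta_t$ be the largest deviation of the estimates from their means. Each estimate averages $B$ independent terms bounded by 1, with variances at most $4f_{\max}2^{-j}$. Bernstein's inequality and a union bound give the tail bound. Integrating it gives the expectation bound. ∎

### Step 2: Converting to threshold error

Suppose $q_t$ minimizes $|\widehat F_t-\tau|$ over a set $U$ containing $u_t^*$. Then $|\widehat F_t(q_t)-\tau|\le|\widehat F_t(u_t^*)-F_t(u_t^*)|$, so

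$$f_{\min}|q_t-u_t^*|\le|F_t(q_t)-\tau|\le2\sup_U|\widehat F_t-F_t|.\tag{3}$$

For the multi-window algorithm, the quantities estimated at the $J$ levels telescope to $a_t(v_J(q))$. Apply Lemma 9 to the $2^j$ parent links at each level. By (2) and (3), once all windows are full,

$$|q_t-u_t^*|\lesssim2^{-J}+\sum_{j=1}^J(\beta_{j,t}+\zeta_{j,t}).\tag{4}$$

### Step 3: Summing over scales

The first $4^J$ rounds cost at most $4^J$. Since $1/p<\kappa<1$,

$$\sum_{j,t}\beta_{j,t}\lesssim4^JP\sum_j2^{-(\kappa-1/p)j}\lesssim4^JP,$$

$$\sum_j\mathbb E\zeta_{j,t}\lesssim\sum_{j\le J}\Big(2^{-J}\sqrt{j\,2^{-(1-\kappa)j}}+j\,2^{\kappa j}4^{-J}\Big)\lesssim2^{-J}.$$

Thus $\mathrm{Err}(T)\lesssim T2^{-J}+4^JP\lesssim T^{2/3}P^{1/3}$. ∎

When $p=\kappa=1$, the same two sums are $O(J4^JP)$ and $O(J^{3/2}2^{-J})$. This proves the bound in Remark 2.

## 7 Proof of Theorem 7

If $J<20$, the claimed bound is of order $T$ and there is nothing to prove. Otherwise fix an epoch of at most $n=8^J$ rounds, and let $\Gamma$ be one plus its $W_1$ path length. We show that, within the epoch,

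$$\sum_t\mathbb E|q_t-u_t^*|\lesssim4^JJ^{1/6}\,\Gamma.\tag{5}$$

There are at most $8P+1$ epochs, so their values of $\Gamma$ sum to at most $10P$. Since $4^J\le(T/P)^{2/3}$ and $J\le\log(T/P)$, the theorem follows from (5).

### Step 1: The pilot is rarely far from the oracle

The successive projections in the pilot are a form of Lepski's method [10].

**Lemma 10.** For a suitable constant $C_1\ge1$ and every $\delta>0$,

$$\mathrm{Bad}(\delta):=\sum_t\mathbb P(|\tilde q_t-u_t^*|>\delta)\lesssim J^4\Gamma\delta^{-3}.$$

*Proof.* Fix $i\le J$ and apply (4) at depth $i$, for $t>J^34^i$. Take $x=5J$ in Lemma 9. Outside an event of probability at most $4\cdot2^Je^{-5J}\le1/n$, each of the $i$ noise terms is $O(2^{-i}/J)$.

The bias terms sum, over levels and rounds, to $O(J^44^i\Gamma)$. Their sum over levels therefore exceeds $2^{-i}$ on only $O(J^48^i\Gamma)$ rounds. So there is a constant $C_1\ge1$, depending only on the density bounds, such that

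$$|\hat q^{(i)}-u_t^*|\le C_12^{-i}\tag{6}$$

fails on $O(J^48^i\Gamma)$ rounds in expectation, including the initial rounds.

Suppose (6) holds at indices $1,\dots,i$. By induction, each of the first $i$ projection intervals contains $u_t^*$, and $|\tilde q^{(i)}-u_t^*|\le C_12^{-i}$. The later steps move the point by at most $2C_12^{-i}$ in total. Hence $\mathrm{Bad}(3C_12^{-i})\lesssim J^48^i\Gamma$.

For $\delta<1$, take the least $i$ with $3C_12^{-i}\le\delta$, so that $8^i\lesssim\delta^{-3}$. If $i\le J$ we are done. If $i>J$, use $\mathrm{Bad}(\delta)\le n\le8^i$. For $\delta\ge1$ we have $\mathrm{Bad}(\delta)=0$. ∎

### Step 2: Regret of one forecaster

Baby and Wang [11, 12] obtain regret of order $N^{1/3}V^{2/3}$, up to logarithms, against sequences of length $N$ and variation $V$. We need a version whose leading term scales with the noise variance and has no logarithm. We use Haar coefficients, as in [11], together with the exponential moment argument of [13].

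**Lemma 11.** For $0<b\le4f_{\max}$ there is a probability mass function $\pi_b$ on a countable subset of $[-2b,2b]^n$ with the following property. Let $1\le N\le n$, and let $\theta\in[-b,b]^N$ satisfy $\sum_k|\theta_{k+1}-\theta_k|\le V$. Then there is a random $\omega$ with $\mathbb E\omega_k=\theta_k$ for all $k\le N$ and

$$\mathbb E\Big[\sum_{k\le N}(\omega_k-\theta_k)^2+b\log\frac1{\pi_b(\omega)}\Big]\lesssim\rho_b(N,V):=b^{2/3}N^{1/3}V^{2/3}+J^3(V+b).$$

*Proof. Rounding.* Repeat the last entry of $\theta$ until $N$ is a power of two. Write $\theta=c_0+\sum_Ic_Ih_I$, where $I$ ranges over dyadic blocks of lengths $\ell=2,4,\dots,N$, and $h_I$ equals $+1$ and $-1$ on the two halves of $I$ and zero elsewhere. Then $|c_0|\le b$, and $\sum_{|I|=\ell}|c_I|\le V$ for each $\ell$.

Put $\lambda=3J+1$ and $\delta_\ell=\min\{\sqrt{b/\ell},\,b/\lambda\}$. Round each $c_I/\delta_{|I|}$ at random to one of the two nearest integers, without bias, and call the result $Z_I$. Round $c_0/\delta_N$ to $Z_0$ in the same way. Let $\omega$ be the sequence with the rounded coefficients, extended by zeros to length $n$. It is unbiased. At most $\lambda$ coefficients affect each entry, so $|\omega_k-\theta_k|\le b$ for $k\le N$.

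*The prior.* Give a vector in $\mathbb Z^m$ with $\ell_1$ norm $s$ the mass

$$\frac1{(s+1)(s+2)}\binom{m+s}m^{-2}.$$

There are at most $2^{\min(m,s)}\binom{m+s}m\le\binom{m+s}m^2$ such vectors, so the total mass is at most 1. Give each of the $\lambda$ possible values of $N$ mass $1/\lambda$. Multiply by the masses of $Z_0$ and of the vectors $(Z_I)_{|I|=\ell}$. Finally, discard sequences outside $[-2b,2b]^n$, merge duplicates and normalize. The remaining masses can only increase. This defines $\pi_b$.

*Cost of one block length.* Let

$$\mathcal H(m,s)=m\log(1+s/m)+s\log(1+m/s)\ge\log\binom{m+s}m.$$

The negative log mass of a vector is at most $1+4\mathcal H(m,s)$. As a function of $s$, $\mathcal H$ is increasing, concave and zero at zero, hence subadditive. Also $\mathcal H(m,s)\ge\min(m,s)\log2$.

At length $\ell$ the vector has dimension $m_\ell=N/\ell$. Its expected $\ell_1$ norm is at most $V/\delta_\ell\le s_\ell+V\lambda/b$, where $s_\ell=V\sqrt{\ell/b}$. By orthogonality, it contributes

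$$\ell\delta_\ell^2\sum_{|I|=\ell}\operatorname{Var}Z_I\le b\min(m_\ell,V/\delta_\ell)$$

to the expected squared error. By Jensen's inequality, the two costs at length $\ell$ together are at most a constant times

$$b\big[1+\mathcal H(m_\ell,s_\ell)+\mathcal H(m_\ell,V\lambda/b)\big].$$

*Summing the costs.* Since $\mathcal H(m,s)\lesssim(1+s)\log(2m)$, the first and third terms sum to $O(J^3(V+b))$. The choice of $N$ and the coefficient $c_0$ cost $O(Jb)$.

The middle term vanishes if $V=0$. Otherwise set $\ell_*=(N\sqrt b/V)^{2/3}$ and $m_*=N/\ell_*$, so that $m_\ell=m_*\ell_*/\ell$ and $s_\ell=m_*\sqrt{\ell/\ell_*}$. The inequality $\log(1+x)\le x^a/a$, valid for $0<a\le1$, gives

$$\mathcal H(m_\ell,s_\ell)\lesssim\min\big\{m_\ell^{1/2}s_\ell^{1/2},\,m_\ell^{1/4}s_\ell^{3/4}\big\}=m_*\min\big\{(\ell/\ell_*)^{-1/4},\,(\ell/\ell_*)^{1/8}\big\}.$$

The sum over dyadic $\ell$ is $O(m_*)$, and $bm_*=b^{2/3}N^{1/3}V^{2/3}$. ∎

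**Lemma 12.** Suppose a forecaster with scale $b\le4f_{\max}$ is called at predictable times, and its responses satisfy $|\mathbb E_ty|\le b$, $|y-\mathbb E_ty|\le1$ and $\operatorname{Var}_ty\le b$. Let $N\le n$ be the number of calls and $\hat\theta_k$ the predictions. For every $\theta\in[-b,b]^N$ of variation at most $V$, possibly depending on the data,

$$\mathbb E\sum_{k\le N}\big[(y_k-\hat\theta_k)^2-(y_k-\theta_k)^2\big]\lesssim\mathbb E\,\rho_b(N,V).$$

*Proof.* Write $\eta=\eta_b$. At call $k$, put $\Delta=\omega_k-\hat\theta_k$ and

$$X_k(\omega)=\eta\big[(y_k-\hat\theta_k)^2-(y_k-\omega_k)^2\big]=\eta\big[2\Delta(y_k-\hat\theta_k)-\Delta^2\big].$$

We have $|\Delta|\le4b$ and $|\mathbb E_ty_k-\hat\theta_k|\le3b$. Therefore

$$X_k\le8\eta b(1+3b)\le1,\qquad\mathbb E_tX_k^2\le\eta^2\Delta^2(4b+100b^2)\le\eta\Delta^2.$$

Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb E_te^{X_k}\le1+2\eta\Delta(\mathbb E_ty_k-\hat\theta_k)$.

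Under the current weights, $\Delta$ has mean zero. So $\sum_\omega\pi_b(\omega)\exp(\sum_kX_k(\omega))$, with the inner sum over the calls made so far, is a supermartingale starting at 1. Its final value $\mathcal Z$ satisfies $\mathbb E\log\mathcal Z\le0$. On every realization and for every $\omega$,

$$\sum_k\big[(y_k-\hat\theta_k)^2-(y_k-\omega_k)^2\big]\le\eta^{-1}\big[\log(1/\pi_b(\omega))+\log\mathcal Z\big].$$

Keep the data fixed and average over the $\omega$ of Lemma 11. By unbiasedness, the average of $(y_k-\omega_k)^2$ is $(y_k-\theta_k)^2$ plus the average of $(\omega_k-\theta_k)^2$. Now use $\eta^{-1}\lesssim b$ and take expectations over the data. ∎

### Step 3: Dividing the budget among scales

Charging the full budget to each level would lose a power of $J$. We avoid this by noting that the level-$j$ ramp looks where $\tau-F_t$ is of order $2^{-j}$.

Let $c_*=\min(f_{\min}/2,\tau)$. For $j\ge0$ define

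$$G_{j,t}(x)=\Pi_{[c_*2^{-j},\,4f_{\max}2^{-j}]}\big(\tau-F_t(x)\big),\qquad\Omega_j=\sum_t\|G_{j,t+1}-G_{j,t}\|_{L^1(\mathbb R)}.$$

Each real number lies in only $O(1)$ of these projection intervals. Hence

$$\sum_j|G_{j,t+1}(x)-G_{j,t}(x)|\lesssim|F_{t+1}(x)-F_t(x)|.$$

With $\bar\Omega_j=\Omega_j+\Omega_{j-1}$, it follows that

$$\sum_{j\ge1}\bar\Omega_j\lesssim\Gamma.\tag{7}$$

For a level-$j$ cell $v$, let $\bar G_t(v)=2^j\int_{I_v}G_{j,t}$. For $j\ge1$ define the deterministic comparator

$$\theta_t(v)=\bar G_t(v^+)-\bar G_t(v)\in[-b_j,b_j],$$

and let $V(v)$ be its variation over the epoch. The intervals $I_v$ at one level are disjoint, and each parent has two children. Therefore

$$\sum_{v\text{ of level }j}V(v)\le2^j\bar\Omega_j.\tag{8}$$

Now put $S_{j,t}=\mathbb E_tH_{j,t}=a_t(v_{K,t})-a_t(v_{j-1,t})$, so that $S_{K+1,t}=0$ and $S_{1,t}=a_t(v_{K,t})$. For $1\le j\le K$ we claim that

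$$|\tilde q_t-u_t^*|\le2^{-j-1}\quad\Longrightarrow\quad\theta_t(v_{j,t})=S_{j,t}-S_{j+1,t}.\tag{9}$$

To see this, take $i\in\{j-1,j\}$ and $x\in I_{v_{i,t}}$. By (2), $2^{-i-1}\le u_t^*-x\le4\cdot2^{-i}$. So $\tau-F_t(x)$ is at most $4f_{\max}2^{-i}$. It is at least $f_{\min}2^{-i-1}$ if $x\ge0$, and it equals $\tau$ if $x<0$. The projection is therefore inactive, and $\bar G_t(v_{i,t})=\tau-a_t(v_{i,t})$. This proves (9).

### Step 4: Squared errors add along the cascade

The variable $H_{j,t}\le1$ is a sum of nonnegative ramp differences at levels $j,\dots,K$. Hence

$$\operatorname{Var}_tH_{j,t}\le S_{j,t}\le\sum_{i\ge j}4f_{\max}2^{-i}=b_j.$$

Also $\hat S_{j+1,t}\in[0,b_j]$ and $v_{j,t}$ are predictable. So Lemma 12 applies to each level-$j$ cell $v$, with $\theta_t(v)$ restricted to the rounds on which $v$ is called. Restriction does not increase variation.

The numbers of calls at level $j$ sum to at most $n$. By Hölder's inequality and (8), the regret bounds at this level sum to at most a constant times

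$$b_j^{2/3}n^{1/3}(2^j\bar\Omega_j)^{2/3}+J^32^j(\bar\Omega_j+b_j)\lesssim n^{1/3}\bar\Omega_j^{2/3}+J^32^j\Gamma.$$

Let $M_j=\sum_t\mathbb E(\hat S_{j,t}-S_{j,t})^2$. Both $\hat\theta_{j,t}$ and $\theta_t(v_{j,t})$ are predictable, so the conditional variance of $H_{j,t}$ cancels from the regret. Projection onto $[0,b_j]$ does not increase the distance to $S_{j,t}$. Thus

$$M_j\le\sum_t\mathbb E\big(\hat S_{j+1,t}+\theta_t(v_{j,t})-S_{j,t}\big)^2+O\big(n^{1/3}\bar\Omega_j^{2/3}+J^32^j\Gamma\big).$$

When (9) applies, the square equals $(\hat S_{j+1,t}-S_{j+1,t})^2$. On the other rounds it is at most $4b_j^2$, and Lemma 10 gives $b_j^2\,\mathrm{Bad}(2^{-j-1})\lesssim J^42^j\Gamma$. Consequently

$$M_j\le M_{j+1}+O\big(n^{1/3}\bar\Omega_j^{2/3}+J^42^j\Gamma\big).$$

The coefficient of $M_{j+1}$ is exactly one, and $M_{K+1}=0$. Sum over $j$, using (7), Hölder's inequality and $J^42^K\le2^J=n^{1/3}$:

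$$M_1\lesssim2^JK^{1/3}\Gamma^{2/3}+2^J\Gamma\lesssim2^JJ^{1/3}\Gamma.$$

By Cauchy–Schwarz and $\Gamma\ge1$,

$$\sum_t\mathbb E|\hat S_{1,t}-a_t(v_{K,t})|\le\sqrt{nM_1}\lesssim4^JJ^{1/6}\Gamma.\tag{10}$$

### Step 5: The remaining scales

The first $4^J$ rounds cost at most $4^J$. After them, all windows of stage 3 are full.

If $u_t^*\notin U_t$, then $|q_t-u_t^*|\le2|\tilde q_t-u_t^*|$. With $\delta=2^{-K-1}$, Lemma 10 bounds the expected cost of all such rounds by

$$2\delta\,\mathrm{Bad}(\delta)+2\int_\delta^\infty\mathrm{Bad}(x)\,dx\lesssim J^44^K\Gamma\le4^J\Gamma.$$

Suppose instead that $u_t^*\in U_t$. Every link used in stage 3 then has its first cell meeting $[u_t^*-2^{-K},u_t^*+2^{-K}]$. At each level $j\in\{K,\dots,J\}$, the links with this property form a *deterministic* set of size $O(2^{J-K})=O(J^4)$. Apply Lemma 9 to these sets. By (2) and (3),

$$|q_t-u_t^*|\lesssim|\hat S_{1,t}-a_t(v_{K,t})|+2^{-J}+\sum_{j=K}^J(\beta_{j,t}+\zeta_{j,t}).$$

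Since $B_j=4^J2^{-j}\ge2^J$, we have $\mathbb E\zeta_{j,t}\lesssim2^{-J}\log J$ and $\sum_t\beta_{j,t}\lesssim4^J\Gamma$. There are $O(\log J)$ such levels. Together with (10), these rounds cost

$$O\big(4^J\Gamma\,(J^{1/6}+\log^2J)\big)=O\big(4^JJ^{1/6}\Gamma\big).$$

This proves (5). ∎

## 8 Adaptive Selection: Unknown $p$ and $P$

Running Hedge on the pinball loss degrades the rate to $T^{5/6}$ in [1]. We instead compare candidates in pairs, in the manner of Scheffé tournaments [14] and the sign comparisons of [15].

**Construction.** Let $T\ge2$. For each $0\le J\le\log_8T$, run the cascade and the multi-window algorithms with $\kappa=1-1/l$, $2\le l\le T$. Denote their thresholds by $q_t^1,\dots,q_t^m$, and note that $\log m\lesssim\log T$. Start with uniform weights and play $q_t=\sum_kw_{t,k}q_t^k$. After seeing $r_t$, compute

$$\mu_t(i,k)=\operatorname{sign}(q_t^k-q_t^i)\Big[\mathbf 1\Big(r_t\le\frac{q_t^i+q_t^k}2\Big)-\tau\Big],\qquad g_{t,i}=\sum_kw_{t,k}\,\mu_t(i,k),$$

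and set $w_{t+1,i}=w_{t,i}\big(1+g_{t,i}/(2\sqrt T)\big)$.

**Theorem 13.** This algorithm attains the rates of Theorems 6 and 7 for every $p\in[1,\infty]$ and every $P\in[1,T]$.

*Proof.* Since $\mu_t$ is antisymmetric, $\sum_iw_{t,i}g_{t,i}=0$. The weights therefore remain a probability vector. From $w_{T+1,i}\le1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\sum_tg_{t,i}\lesssim\sqrt T\log T$ for every $i$.

The density bounds give

$$\mathbb E_t\mu_t(i,k)\ge\tfrac12f_{\min}|q_t^k-q_t^i|-f_{\max}|q_t^i-u_t^*|.$$

Averaging over $k$ yields $\tfrac12f_{\min}|q_t-q_t^i|\le\mathbb E_tg_{t,i}+f_{\max}|q_t^i-u_t^*|$. Writing $\mathrm{Err}_i$ for the error of candidate $i$, we conclude that

$$\mathrm{Err}(T)\le\Big(1+\frac{2f_{\max}}{f_{\min}}\Big)\min_i\mathrm{Err}_i(T)+O(\sqrt T\log T).$$

The last term is $O(T^{2/3})$. The correct $J$ is always among the candidates. For $p>1$, use the least $l$ with $1-1/l>1/p$. If $l>T$, then $T$ is bounded in terms of $p$ and the claim is trivial. ∎

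## 9 Proof of Theorem 8

**Step 1: Nested perturbations.** Let $w_j=2^{-j}\min(\alpha,\tau)$. Let $g_j(x)$ equal 1 for $|x-\tau|\le w_j$, equal 0 for $|x-\tau|\ge2w_j$, and be linear in between. The derivatives $g_j'$ are nonzero on disjoint sets. Choose an integer $k\ge1$ and $\delta>0$ with

$$k\delta\le\gamma w_k,\qquad\delta\le1/16.\tag{11}$$

For each $j\le k$, split time into blocks of length

$$B_j=\lfloor w_j/(32\delta^2)\rfloor\ge w_j/(64\delta^2).$$

The inequality holds because (11) gives $w_j/(32\delta^2)\ge1$. Assign independent fair signs to all blocks at all scales, and let $\xi_{j,t}$ be the scale-$j$ sign at time $t$. Define

$$F_t(x)=x+\delta\sum_{j=1}^k\xi_{j,t}\,g_j(x),\qquad x\in A.$$

By (11) the density lies in $[1-\gamma,1+\gamma]$. All the $g_j$ equal 1 within $w_k$ of $\tau$, so

$$u_t^*=\tau-\delta\,\Xi_t,\qquad\Xi_t=\sum_{j=1}^k\xi_{j,t}.$$

**Step 2: The signs remain uncertain.** At any point at most one $g_j'$ is nonzero. The likelihood of $r=(r_1,\dots,r_T)$ therefore factors as

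$$\prod_t\prod_j\big(1+\delta\,\xi_{j,t}\,g_j'(r_t)\big).$$

It follows that the block signs are independent given $r$.

Flipping one scale-$j$ sign changes the laws of at most $B_j$ scores. For each of them, the KL divergence is at most the $\chi^2$ divergence, which is at most $2\cdot2w_j(2\delta/w_j)^2=16\delta^2/w_j$. By Pinsker's inequality, the two laws of $r$ are within $1/2$ in total variation. This remains true after averaging over the other signs.

That total variation distance equals $\mathbb E\big|\mathbb E[\xi_{j,t}\mid r]\big|$. Hence $\mathbb E\operatorname{Var}(\xi_{j,t}\mid r)\ge1/2$, and conditional independence gives $\mathbb E\operatorname{Var}(\Xi_t\mid r)\ge k/2$.

**Step 3: The Bayes risk.** Let $\Xi_t'$ be an independent copy of $\Xi_t$ given $r$, and put $Z=\Xi_t-\Xi_t'$. Then $\mathbb EZ^2\ge k$ and $\mathbb EZ^4\le16\,\mathbb E\,\Xi_t^4\le48k^2$. By Hölder's inequality,

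$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt k}7.$$

The pairs $(\Xi_t,r)$ and $(\Xi_t',r)$ have the same law. So for any $q_t$ computed from $r$ and an independent seed, the triangle inequality gives $\mathbb E|q_t-u_t^*|\ge\delta\,\mathbb E|Z|/2$. Some fixed choice of signs therefore has

$$\mathrm{Err}(T)\ge T\delta\sqrt k/14.\tag{12}$$

**Step 4: The path length.** For every choice of signs,

$$\sum_t\|F_{t+1}-F_t\|_p\le\sum_{j\le k}\frac T{B_j}\,2\delta\,(4w_j)^{1/p}\lesssim T\delta^3\sum_{j\le k}w_j^{1/p-1}.$$

By Lemma 2(a), the same bound holds for the $W_p$ path length. Put $\nu=P/T$.

For general $p$, take $k=1$ and $\delta=c\nu^{1/3}$ with $c$ small. Then (11) holds and the path length is at most $P$, so (12) gives the first claim.

For $p=1$ the path length is $O(kT\delta^3)$. Take

$$k=\max\Big\{1,\Big\lfloor\tfrac14\log_2(1/\nu)\Big\rfloor\Big\},\qquad\delta=c\,(\nu/k)^{1/3}.$$

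Since $w_k\gtrsim\nu^{1/4}$ and $k\nu^{1/12}$ is bounded, a small constant $c$ ensures both (11) and the budget. Then (12) gives

$$\mathrm{Err}(T)\gtrsim T\nu^{1/3}k^{1/6}\asymp T^{2/3}P^{1/3}\log^{1/6}(eT/P).\qquad∎$$
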